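# Accuracy forces 'place cells': sparse receptive fields in restricted Boltzmann machines of linear size and bounded mean-square weight fitted to short-range data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann Machines (RBM) trained on the Ising ring develop localized receptive fields. We prove that, in large machines, localization follows from the quality of the fit. The data may come from any bounded-degree Markov random field on $N$ binary spins with conditional probabilities bounded away from zero, in any dimension and at any temperature. The machine has $O(N)$ binary or double-well hidden units, and its squared weights sum to $O(N)$. Suppose the Kullback–Leibler divergence per spin is small enough. Then, once $\epsilon N$ sites are set aside, all but $2\epsilon N$ hidden units either are idle or carry nearly all their weight on a bounded number of sites. For Ising data with couplings bounded away from zero, and binary units, these fields cover almost every bond. Almost all fields are contiguous if each unit has weights of one sign, but not in general. The results apply to maximum likelihood on Ising data with weak weight decay, given at least one hidden unit per bond and a large enough multiple of $N$ samples. Gaussian hidden units, or superlinearly many binary ones, can fit the ring with plane waves instead.

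## I. Introduction

Neurons in sensory areas and in the hippocampus respond to small regions of the space they encode. Artificial units often do the same, even when the data single out no region. Harsh, Tubiana, Cocco and Monasson [1] observed this in Restricted Boltzmann Machines (RBM) trained on one-dimensional Ising and XY models, where the hidden units share out the ring as place cells would. They explained the effect for one or two hidden units by a high-temperature expansion, and asked how general it is.

Localized fields are known to arise from a sparsity objective [2], from nonlinear Hebbian rules [3], and from similarity matching with nonnegative activities [4]. Ingrosso and Goldt traced their appearance in supervised networks to non-Gaussian input statistics [5]. Lufkin, Saxe and Grant then derived effective early-time dynamics for a single neuron [6]. For RBM, sparse weights underlie the compositional phase of Tubiana and Monasson [7], whose analysis takes the sparsity as given. We know of no result that derives it for a machine with extensively many hidden units.

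The obstacle is cancellation. Each hidden unit induces interactions of all orders between the spins [8, 9], and different units can cancel each other exactly [10]. Dense weights can also approximate Ising models when the hidden layer is large enough [11]. Work on representational power [12, 13] asks whether some machine fits a given distribution. Here we need to describe every machine that fits it.

We show that a linear number of nonlinear units cannot hide extended receptive fields by cancellation. If the data have short-range interactions, the mean-square weight per unit is bounded and the fit is accurate, then almost every unit that is not idle is localized. No symmetry, mixing condition or particular training algorithm is assumed. Machines too small to fit the data, such as those with one or two hidden units, are outside the scope of this result.

Section II defines the machines and the data. Section III states the results and shows their limits. Section IV and two appendices contain the proofs, and Section V concludes.

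## II. Restricted Boltzmann Machines

### A. Definition and log-likelihood

An RBM with $N$ visible units $v_i=\pm1$ and $M$ hidden units has the visible marginal

$$q(v)\propto\exp\Big(b\cdot v+\sum_{\mu=1}^M\Gamma(I_\mu)\Big),\qquad I_\mu=c_\mu+w_\mu\cdot v. \tag{1}$$

The weight vectors $w_\mu$ are the columns of an $N\times M$ matrix $W=(w_{i\mu})$. The biases $b_i,c_\mu$ are arbitrary. We assume that

$$\Gamma(x)=\tfrac{\kappa}{2}x^2+\phi(x),\qquad\kappa\ge0,\qquad\psi:=\phi''\ \text{is a nonnegative Schwartz function}. \tag{2}$$

Binary units $h=\pm1$ have $\kappa=0$ and $\psi=\cosh^{-2}$.

The double-well potential $h^2/2-\theta|h|$ of [1], with $\theta>0$, has $\kappa=1$. Up to a constant, $\phi(x)=\log\mathbb E\,e^{\theta|x+Z|}$ with $Z$ standard Gaussian. This is convex because mixtures of log-convex functions are log-convex. It also equals $\log[e^{\theta x}\Phi(\theta+x)+e^{-\theta x}\Phi(\theta-x)]$ up to a constant, with $\Phi$ the normal distribution function, so $\psi$ is Schwartz.

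Maximizing the expected log-likelihood under a data law $p$ amounts to minimizing $D(p\|q)=\mathbb E_p\log(p/q)$. We consider machines with

$$M\le RN,\qquad\sum_{i,\mu}w_{i\mu}^2\le RN, \tag{3}$$

for a fixed $R$. Dense weights of size $N^{-1/2}$ and convolutional weights of size one both satisfy (3).

The *activity* of unit $\mu$ is $\gamma_\mu=\mathbb E_p\,\psi(I_\mu)$. For a binary unit this is the mean conditional variance of $h_\mu$, which is small when the unit is saturated.

### B. Data distribution: short-range spin models

Let $G$ be a graph on the $N$ sites with edge set $\mathcal E$ and maximal degree at most $\Delta$. We assume that $\log p$ is a sum of functions of the spins on cliques of $G$, and that

$$p(v_i\mid v_j,\ j\ne i)\ge p_0>0\quad\text{for all }i,v. \tag{4}$$

This includes the Ising models $p\propto\exp(\sum_{ij\in\mathcal E}J_{ij}v_iv_j+\sum_ib_i^*v_i)$ with bounded couplings and fields. They may be ordered, critical or glassy.

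## III. Learning short-range data with extensively many hidden units

### A. Emergence of place cells

Fix $\epsilon\in(0,1)$ and $\eta>0$. A site is *regular* if $\sum_\mu w_{i\mu}^2\le R/\epsilon$. By (3), at most $\epsilon N$ sites are not regular. Let $w_\mu^\circ$ be the restriction of $w_\mu$ to the regular sites.

- The *field* of unit $\mu$ is the set of regular sites with $|w_{i\mu}|>\eta$.
- The unit is *idle* if $\gamma_\mu<\epsilon$ or $|w_\mu^\circ|^2<\epsilon$.
- It is *localized* if it is not idle, $|w_\mu|^2\le R/\epsilon$, and its field carries at least a fraction $1-\epsilon$ of $|w^\circ_\mu|^2$.

The field of a localized unit has at most $R/(\epsilon\eta^2)$ sites, whatever $N$ is.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $\eta,\delta>0$, depending only on $\epsilon,R,\Delta,p_0$ and $\Gamma$, with the following property. If $p$ is as in Section II B and an RBM satisfies (2), (3) and $D(p\|q)\le\delta N$, then at most $2\epsilon N$ hidden units are neither idle nor localized.*

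### B. Case of Ising data: tiling of the bonds

**Theorem 2.** *Let the hidden units be binary. Let $p$ be an Ising model satisfying (4), with $|J_{ij}|\ge J_0>0$ on every edge. For every $\epsilon_0>0$ there are $c,\epsilon_*>0$ as follows. For each $\epsilon\le\epsilon_*$, with $\eta$ as in Theorem 1, there is $\delta>0$ such that (3) and $D(p\|q)\le\delta N$ imply:*

*(a) All but $\epsilon_0N$ edges $ij$ lie in the field of a localized unit with $J_{ij}w_{i\mu}w_{j\mu}>0$. At least $c(|\mathcal E|-\epsilon_0N)$ units are localized.*

*(b) If the weights of each unit have a single sign, then all but $\epsilon N$ localized units have a field whose sites are pairwise adjacent.*

*The constants depend only on $\epsilon_0,R,\Delta,p_0,J_0$, except that $\delta$ also depends on $\epsilon$.*

Since $c$ does not depend on $\epsilon$, on a lattice the localized units far outnumber the exceptions of Theorem 1 when $\epsilon$ is small.

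### C. Case of finitely many samples

Ordinary $\ell^2$ weight decay does not favor sparse vectors. It is nevertheless enough to put the likelihood maximizer in the setting above. Given $S$ independent samples $v^s$, set $r=N/S$ and

$$\mathcal L=\frac1S\sum_{s=1}^S\log q(v^s)-\lambda\Big(|b|^2+\sum_{i,\mu}w_{i\mu}^2\Big).$$

**Corollary 3.** *Let $p$ be an Ising model on $G$ with $|J_{ij}|,|b_i^*|\le J_1$. Use binary hidden units, with $|\mathcal E|\le M\le\alpha_0N$. There is $R=R(\alpha_0,\Delta,J_1)$ such that, for every $\lambda>0$, the following holds with probability at least $1-8\sqrt r/\lambda$. Every RBM whose $\mathcal L$ is within $\lambda N$ of the supremum satisfies (3) and $D(p\|q)\le\lambda RN$.*

Theorem 1, and Theorem 2 under its condition on the couplings, therefore apply when $\sqrt r\ll\lambda\ll1$. On the ring, $M=N$ is allowed.

### D. Cases where localization fails

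The following examples use the ferromagnetic ring at inverse temperature $\beta$, with $N\ge3$.

*Gaussian units.* Take $\Gamma(x)=x^2/2$ and the $N$ weight vectors $\sqrt{2\beta(1+\cos k)}\,e_k$, where $e_k$ runs over the real orthonormal Fourier modes. Then $WW^\top=J+2\beta\,\mathrm{Id}$, so $q=p$. All weights are $O(N^{-1/2})$. The nonlinearity $\psi$ is thus essential.

*Superlinearly many binary units.* Replace each of these units by $n$ binary units with weights divided by $\sqrt n$. This uses the quadratic expansion of $\log\cosh$, as in [11]. Since $0\le x^2/2-\log\cosh x\le x^4/12$,

$$D(p\|q)\le\frac1{12n}\sum_{k}\mathbb E_pI_k^4=O(N/n).$$

The last step holds because correlations are nonnegative and $\mathbb E_p(\sum_iv_i)^4=O(N^2)$. So plane waves give $D=o(N)$ as soon as $M/N\to\infty$, with the same total squared weight.

*Distant sites in one field.* Two unbiased binary units with weights $(a,a)$ and $(a,-a)$ on any two sites add a constant to the exponent in (1), as in [10]. Such pairs can be added to an exact machine. Theorem 2(b) therefore fails without the sign condition.

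*Irregular sites.* Take $\ell=\lfloor\log_2N\rfloor$ sites, and $2^\ell$ unbiased binary units with all the weight patterns $\pm\ell^{-1/2}$ on them. These also add a constant. A positive fraction of them have activity bounded below, so some sites must be set aside in Theorem 1.

## IV. Theoretical analysis

We first show that an accurate machine has almost the right pair couplings, even after most spins are frozen. We then push the frozen spins along an extended pattern. A unit tuned to that pattern saturates and loses its share of the couplings. Because $\psi\ge0$, the other units cannot make up for this loss at every strength of the push.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Constants $C$ depend only on $R,\Delta,p_0,\Gamma$. We set $\vartheta(x)=\min(x,1/x)$, with $\vartheta(0)=0$, and repeatedly use

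$$\sum_{k\in\mathbb Z}\vartheta(2^kx)\le4\qquad(x\ge0). \tag{5}$$

### A. Reduction to independent unbiased spins

We use the standard device of extracting a uniform component from a distribution. A *block family* consists of disjoint sets of one or two sites, with no edge between different blocks. Given the spins outside all blocks, the blocks are independent under $p$. Each state of a block of size $n$ has conditional probability at least $p_0^n$.

Put $\pi=p_0^2\le1/4$. We can therefore sample $p$ as follows.

1. Draw the spins outside the blocks.
2. Label each block independently $1$, $2$ or $0$, with probabilities $\pi,\pi,1-2\pi$.
3. Draw the blocks labelled $1$ or $2$ uniformly. Draw each remaining block from $(p_{\rm block}-2\pi\,\mathrm{unif})/(1-2\pi)$, where $p_{\rm block}$ is its conditional law.

Let $V$ and $V'$ be the sets of sites labelled $1$ and $2$. Let $\mathcal G$ record the labels and the spins outside $V$. Let $\mathcal F$ record the labels and the spins outside $V\cup V'$.

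Given $\mathcal G$, the vector $v_V$ is uniform, and we write $\langle\cdot\rangle$ for its average. As a function of $v_V$, $\log p$ has degree at most two. It is affine if all blocks are single sites.

For $F=\log(q/p)$ we have $\mathbb Ee^F=1$, so Jensen's inequality gives

$$\mathbb E\big[\log\langle e^F\rangle-\langle F\rangle\big]\le D(p\|q). \tag{6}$$

### B. Small divergence: control of the pair couplings

For a function $f$ on $\{\pm1\}^V$, define the symmetric matrix $H[f]$ by $H[f]_{ij}=\langle fv_iv_j\rangle$ for $i\neq j$, with zero diagonal. Write $\psi(x)=\int e^{\mathrm i\omega x}\hat\psi(\omega)\,d\omega$, so that

$$\phi(x)=\phi(0)+\phi'(0)x-\int\big(e^{\mathrm i\omega x}-1-\mathrm i\omega x\big)\frac{\hat\psi(\omega)}{\omega^2}\,d\omega. \tag{7}$$

Let $\langle\cdot\rangle_a$ denote the average over independent spins with means $a_i$. For $I=c+w\cdot v$, checking one coordinate at a time gives

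$$\langle e^{\mathrm i\omega I}\rangle_a=\Big\langle e^{\mathrm i\omega I}\prod_i(1+a_i\xi_i)\Big\rangle,\qquad\xi_i=\mathrm i\sin(\omega w_i)\,e^{-\mathrm i\omega w_iv_i}. \tag{8}$$

Since $\xi_i=\mathrm i\int_0^{\omega w_i}e^{-2\mathrm isv_i}ds$,

$$|\xi_i|\le|\omega w_i|,\qquad|\xi_i-\mathrm i\omega w_i|\le\omega^2w_i^2. \tag{9}$$

**Lemma 4.** *Let $f=f_0+\sum_\mu\phi(c_\mu+w_\mu\cdot v)$ on $\{\pm1\}^V$, where $f_0$ has degree at most two. Let $\ell_\mu\ge|w_\mu|$ and $0<\tau\le1$. Obtain $f_\tau$ by deleting the units with $\tau\ell_\mu>1$. Then*

$$\|H[f_\tau]\|_*\le C\Big(\frac{\log\langle e^f\rangle-\langle f\rangle}{\tau^2}+\tau^2|V|+\sum_\mu\ell_\mu^2\,\vartheta(\tau\ell_\mu)\Big).$$

*Proof.* We build a trial distribution by Gaussian rounding, an idea from quadratic programming [14].

Put $H=H[f_\tau]$, and let $O$ be the matrix $\operatorname{sign}(H)$ with its diagonal removed. Then $\|O\|\le2$. Also $\operatorname{tr}(HO)=\|H\|_*$, because $H$ has zero diagonal. Take $g\sim\mathcal N(0,\mathrm{Id}+O/4)$ and $a_i=\tau\sin g_i$. Let $p'$ be the mixture over $a$ of the laws $\langle\cdot\rangle_a$.

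For $i\ne j$ we have $\mathbb Ea_ia_j=\tau^2e^{-1}\sinh(O_{ij}/4)$. The operator norm is submultiplicative under entrywise products [15]. Hence the terms of order three and higher in the entrywise $\sinh$ have total norm at most $\sinh\frac12-\frac12$, and

$$\mathbb E\,a^\top Ha\ge\tau^2e^{-1}\big(\tfrac34-\sinh\tfrac12\big)\|H\|_*\ge\tfrac{\tau^2}{12}\|H\|_*. \tag{10}$$

A centered $l$-Lipschitz function $u$ of a standard Gaussian vector satisfies $\mathbb Ee^u\le e^{l^2/2}$ [16]. Thus $\mathbb Ee^{a\cdot x}\le e^{\tau^2|x|^2}$ for real $x$. With $a'$ an independent copy of $a$,

$$D(p'\|\mathrm{unif})\le\log\mathbb E\prod_i(1+a_ia_i')\le\log\mathbb Ee^{a\cdot a'}\le\tau^4|V|. \tag{11}$$

Now fix one unit and one frequency $\omega$. Let $\chi(z)=\sum_n\chi_nz^n$ be the expectation over $a$ of the right side of (8), with $za$ in place of $a$. This polynomial is even, and

$$\chi(1)=\mathbb E_{p'}e^{\mathrm i\omega I},\qquad\chi(0)=\langle e^{\mathrm i\omega I}\rangle,\qquad\chi_2=\tfrac12\mathbb E\,a^\top H[e^{\mathrm i\omega I}]a.$$

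Put $s=\tau|\omega|\ell_\mu$. The inequality $|1+x|\le e^{\operatorname{Re}x+|x|^2/2}$, together with (9) and the bound on $\mathbb Ee^{a\cdot x}$, gives $|\chi(z)|\le e^{2|z|^2s^2}$. Cauchy's estimate then gives $|\chi_n|\le e^2s^n$. Summing the series when $s\le1/2$, and using $|\chi(0)|,|\chi(1)|\le1$ otherwise, we obtain

$$|\chi(1)-\chi(0)-\chi_2|\le Cs^4,\qquad|\chi(1)-\chi(0)|\le C\min(s^2,1).$$

Integrate these bounds against $|\hat\psi|/\omega^2$. The affine terms in (7) drop out, because $\mathbb E_{p'}v=0$.

- For a retained unit, the first bound gives an error at most $C\tau^4\ell_\mu^4$.
- For a deleted unit, the second bounds its whole contribution by $C\tau\ell_\mu$.

Both are at most $C\tau^2\ell_\mu^2\vartheta(\tau\ell_\mu)$, and the expansion is exact for $f_0$. Therefore

$$\mathbb E_{p'}f-\langle f\rangle\ge\tfrac12\mathbb E\,a^\top Ha-C\tau^2\sum_\mu\ell_\mu^2\vartheta(\tau\ell_\mu).$$

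Combine this with (10), (11) and the Gibbs inequality $\log\langle e^f\rangle\ge\mathbb E_{p'}f-D(p'\|\mathrm{unif})$. ∎

Given a cutoff $L$, call unit $\mu$ *light* if $|w_\mu|\le L$. Conditionally on $\mathcal G$, put

$$H=H^0+\sum_{\nu\ \rm light}H^\nu,\qquad H^\nu=H[\phi(I_\nu)],\qquad H^0=H\Big[\frac\kappa2\sum_{\nu=1}^MI_\nu^2-\log p\Big].$$

**Lemma 5.** *For every $\zeta\in(0,1)$ there are $L_0$ and $\delta>0$ as follows. If (3) holds and $D(p\|q)\le\delta N$, there is a cutoff $L\in[1/\zeta,L_0]$ such that $\mathbb E\|H\|_*\le\zeta N$ for every block family.*

*Proof.* By (3) and (5), some $\tau=2^{-k}$ with $m<k\le2m$ satisfies $\sum_\mu|w_\mu|^2\vartheta(\tau|w_\mu|)\le4RN/m$. Take $L=1/\tau$. Apply Lemma 4 to $F$, with $\ell_\mu=|w_\mu|$, and use (6):

$$\mathbb E\|H\|_*\le C\big(16^m\delta+4^{-m}+1/m\big)N.$$

Choose $m$ large and then $\delta$ small, and set $L_0=4^m$. ∎

### C. Pair couplings along test patterns

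In Sections C to E the blocks are the single sites of an independent set $\mathcal A$ of $G$. Then $H^0$ is the off-diagonal part of $\kappa WW^\top$ restricted to $V$. It does not depend on the spins, and $\|H^0\|_*\le2\kappa RN$.

Let $A$ be a real matrix with $N$ rows, vanishing outside the rows in $\mathcal A$, with $\|A\|\le1$. Let $A_k$ be its columns, and $a_k,a_k'$ their restrictions to $V,V'$. Every symmetric matrix $B$ satisfies

$$\sum_k|a_k^\top Ba_k|\le\|B\|_*, \tag{12}$$

since $\|\sum_k\pm a_ka_k^\top\|\le1$ for every choice of signs.

With $\xi_\nu$ the vector in (8) for unit $\nu$, define

$$\rho_{k\nu}=a_k\cdot w_\nu,\qquad\rho'_{k\nu}=a_k'\cdot w_\nu,\qquad d_{k\nu}^2=\sum_iA_{ik}^2w_{i\nu}^2,\qquad y_{k\nu}^2=\omega^{-2}\langle|a_k\cdot\xi_\nu|^2\rangle.$$

Because $\|A\|\le1$, each of $\rho^2,\rho'^2,d^2,y^2$ sums over $k$ to at most $|w_\nu|^2$. Hence

$$\sum_{k,\nu}\big(\rho_{k\nu}^2+\rho_{k\nu}'^2+d_{k\nu}^2+y_{k\nu}^2\big)\le4RN. \tag{13}$$

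Over the random labels, $\rho_{k\nu}$ and $\rho'_{k\nu}$ each have mean $\pi A_k\cdot w_\nu$ and variance at most $d_{k\nu}^2$.

Taking the quadratic term in (8) and using (7), we get

$$a_k^\top H^\nu a_k=-\int X_{k\nu}\,e^{\mathrm i\omega(I_\nu-w_\nu\cdot v_V)}\frac{\hat\psi(\omega)}{\omega^2}\,d\omega, \tag{14}$$

where

$$X_{k\nu}=\Big\langle e^{\mathrm i\omega w_\nu\cdot v_V}\Big[(a_k\cdot\xi_\nu)^2-\sum_{i\in V}A_{ik}^2\xi_{i\nu}^2\Big]\Big\rangle.$$

Put $X^0_\nu=\langle e^{\mathrm i\omega w_\nu\cdot v_V}\rangle$ and $e_{k\nu}=\sum_i|A_{ik}|w_{i\nu}^2$. By (9), $|a_k\cdot\xi_\nu-\mathrm i\omega\rho_{k\nu}|\le\omega^2e_{k\nu}$. Dropping indices, we obtain

$$|X|\le\omega^2(y^2+d^2),\qquad|X+\omega^2\rho^2X^0|\le\omega^2\big[\,|\omega|\,e\,(y+|\rho|)+d^2\big]. \tag{15}$$

### D. Absence of tuning to extended patterns

**Proposition 6.** *For every $\epsilon_1>0$ there are $\eta_1,\delta>0$ as follows. If (3) holds and $D(p\|q)\le\delta N$, then every $N\times M$ matrix $A$ with $\|A\|\le1$ and $\|A\|_\infty\le\eta_1$ satisfies*

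$$\sum_\mu\gamma_\mu|A_\mu\cdot w_\mu|\le\epsilon_1N.$$

*Proof.* Color $G$ with $\Delta+1$ colors and split the rows of $A$ accordingly. It suffices to treat $A$ supported on one independent set.

We will choose parameters in the order $s,m,\zeta,\eta_1$. Put $T=4^m$, require $T\eta_1\le1$, and let $L$ be given by Lemma 5.

*Step 1: the couplings stay small under a push.* Let $Q_\mu=a_\mu^\top Ha_\mu$. Given $\mathcal F$, this is a function of the uniform spins $v_{V'}$. For $0\le t\le T$, let $Q_\mu(t)$ be its average when these spins instead have means $ta'_\mu$. Thus

$$Q_\mu(t)=\mathbb E[Q_\mu\Omega_{\mu,t}\mid\mathcal F],\qquad\Omega_{\mu,t}=\prod_{i\in V'}(1+tA_{i\mu}v_i),\qquad\mathbb E[\Omega_{\mu,t}^2\mid\mathcal F]\le e^{T^2}.$$

By (12)–(15), $|Q_\mu|\le B_\mu$, where the $B_\mu$ depend only on the labels and $\sum_\mu B_\mu\le CN$. Cauchy–Schwarz gives

$$\mathbb E|Q_\mu(t)|\le(\mathbb E|Q_\mu|)^{1/2}\big(e^{T^2}\,\mathbb EB_\mu\big)^{1/2}.$$

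Sum over $\mu$, and use Cauchy–Schwarz again, (12) and Lemma 5:

$$\mathbb E\sum_\mu|Q_\mu(t)|\le Ce^{T^2/2}\sqrt\zeta\,N. \tag{16}$$

*Step 2: the push shifts the inputs.* In (14), averaging over the pushed spins produces the factor

$$\Pi(t)=\prod_{i\in V'}\big(\cos\omega w_{i\nu}+\mathrm itA_{i\mu}\sin\omega w_{i\nu}\big).$$

For real $x$ and $|u|\le1$,

$$|\cos x+\mathrm iu\sin x-e^{\mathrm iux}\cos x|\le|u|\,|\sin x-x\cos x|+\tfrac12u^2x^2\le|u|x^2.$$

All factors have modulus at most one, so for light $\nu$,

$$|\Pi(t)-\Pi(0)e^{\mathrm i\omega t\rho'}|\le T\eta_1L^2\omega^2.$$

Light units also have $e\le\eta_1L^2$ and $d\le\eta_1L$. Combining these bounds with (15),

$$\Big|\frac{X}{\omega^2}\big(\Pi(t)-\Pi(0)\big)+\rho^2X^0\Pi(0)\big(e^{\mathrm i\omega t\rho'}-1\big)\Big|\le T\eta_1L^2\Big[\omega^2(y^2+d^2)+\omega^2(y+|\rho|)|\rho'|+|\omega|\,d\,|\rho'|\Big].$$

By (13), the right side sums over $\mu,\nu$ to at most $CT\eta_1L^2(1+\omega^2)N$. This is integrable against $|\hat\psi|$.

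Put $\psi_\nu(x)=\mathbb E[\psi(I_\nu+x)\mid\mathcal F]$. The matrix $H^0$ cancels in $Q_\mu(0)-Q_\mu(t)$. So, up to the error just bounded, this difference equals $\sum_{\nu\ \rm light}\rho_{\mu\nu}^2[\psi_\nu(0)-\psi_\nu(t\rho'_{\mu\nu})]$. With (16), for every $t\in[0,T]$,

$$\mathbb E\sum_\mu\sum_{\nu\ \rm light}\rho_{\mu\nu}^2\big[\psi_\nu(0)-\psi_\nu(t\rho'_{\mu\nu})\big]\le\sigma N,\qquad\sigma=Ce^{T^2/2}\sqrt\zeta+CT\eta_1L_0^2. \tag{17}$$

*Step 3: averaging over scales removes the cancellations.* Average $\psi_\nu(t\rho')$ over $t\in[0,2^k]$, and put $x=2^k|\rho'|$. The average is at most $x^{-1}\int\psi$. It is also within $x\sup|\psi'|$ of $\psi_\nu(0)$. Hence the bracket in (17) has average at least

$$\psi_\nu(0)\,\mathbf 1\{x\ge1\}-C\vartheta(x).$$

Now average over $m<k\le2m$. By (5) and $\psi_\nu(0)\ge0$, the result is at least

$$\psi_\nu(0)\,\mathbf 1\{|\rho'|\ge2^{-m}\}-C/m.$$

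The first term is nonnegative for every pair $\mu,\nu$, so we may keep it only for $\nu=\mu$. Using (13) for the second term,

$$\mathbb E\sum_{\mu\ \rm light}\rho_{\mu\mu}^2\,\psi_\mu(0)\,\mathbf 1\{|\rho'_{\mu\mu}|\ge2^{-m}\}\le(\sigma+C/m)N. \tag{18}$$

*Step 4: removing the random labels.* Put $r_\mu=A_\mu\cdot w_\mu$, and suppose $2^{-m}\le\pi s/2$ and $\zeta\le s$. Consider a light unit with $|r_\mu|\ge s$. By Chebyshev's inequality, both $|\rho_{\mu\mu}|$ and $|\rho'_{\mu\mu}|$ are at least $\pi s/2$, except with probability at most $C\eta_1^2L_0^2/s^2$. Since $\psi$ is bounded and $\mathbb E\psi_\mu(0)=\gamma_\mu$, (18) gives

$$\sum_{\mu\ {\rm light},\ |r_\mu|\ge s}\gamma_\mu\le Cs^{-2}\big(\sigma+1/m+\eta_1^2L_0^2\big)N.$$

Units with $|r_\mu|<s$ contribute at most $CsN$ to $\sum_\mu\gamma_\mu|r_\mu|$. So do units with $|w_\mu|>1/s$, for which $|r_\mu|\le|w_\mu|\le s|w_\mu|^2$. All other units are light and have $s\le|r_\mu|\le1/s$. Therefore

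$$\sum_\mu\gamma_\mu|r_\mu|\le C\big[s+s^{-3}\big(\sigma+1/m+\eta_1^2L_0^2\big)\big]N.$$

Choose $s$ small, then $m$ large, then $\zeta$ small. This fixes $L_0$ and $\delta$. Finally choose $\eta_1$ small. ∎

### E. Absence of collective modes

Proposition 6 does not exclude many units sharing a few extended directions. The next statement does.

**Proposition 7.** *For all $K\ge1$ and $\epsilon_2>0$ there are $\alpha,\delta>0$ as follows. Assume (3) and $D(p\|q)\le\delta N$. Let $w_\nu^\circ$ be the restriction of $w_\nu$ to the sites with $\sum_\mu w_{i\mu}^2\le K$. Then every orthogonal projector $P$ of rank at most $\alpha N$ satisfies*

$$\sum_{\nu:\,|w_\nu|^2\le K}\gamma_\nu|Pw_\nu^\circ|^2\le\epsilon_2N.$$

*Proof.* At the cost of a factor $(\Delta+1)^2$, we may restrict the weights to the allowed sites of one color. Call this set $\mathcal A$. Let the $A_k$ be the restrictions to $\mathcal A$ of an orthonormal basis of the range of $P$. Then $\|A\|\le1$ and

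$$\sum_k(A_k\cdot w_\nu)^2=|Pw_\nu^{\mathcal A}|^2,\qquad\sum_{k,\nu}d_{k\nu}^2\le K\alpha N.$$

Apply Lemma 5 with $\zeta<K^{-1/2}$, so that all units with $|w_\nu|^2\le K$ are light. For light units, $e_{k\nu}\le Ld_{k\nu}$. By (13)–(15) and Cauchy–Schwarz,

$$\sum_k\sum_{\nu\ \rm light}\big|a_k^\top H^\nu a_k-\rho_{k\nu}^2\langle\psi(I_\nu)\rangle\big|\le C\big(L_0\sqrt{K\alpha}+K\alpha\big)N.$$

Also $\sum_ka_k^\top H^0a_k\ge-\kappa K\alpha N$. Hence (12) gives

$$\mathbb E\sum_k\sum_{\nu\ \rm light}\rho_{k\nu}^2\langle\psi(I_\nu)\rangle\le C\big(\zeta+L_0\sqrt{K\alpha}+K\alpha\big)N.$$

Finally, $\rho^2\ge\frac12(\mathbb E\rho)^2-(\rho-\mathbb E\rho)^2$, so

$$\mathbb E\big[\rho_{k\nu}^2\langle\psi(I_\nu)\rangle\big]\ge\tfrac12\pi^2(A_k\cdot w_\nu)^2\gamma_\nu-Cd_{k\nu}^2.$$

Sum over $k$ and light $\nu$. Choose $\zeta$ small and then $\alpha$ small. ∎

### F. Emergence of place cells: proof of Theorem 1

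The two propositions are combined through a fact about matrices, proved in Appendix A.

**Lemma 8.** *Fix $R,K,\epsilon'>0$. There is $\epsilon_2>0$, then for every $\alpha>0$ some $\epsilon_1>0$, and then for every $\eta_1>0$ some $\eta>0$, with the following property. Let $Y$ be $N\times M$, with $M\le RN$ and $\|Y\|_F^2\le RN$, and with all squared row and column norms at most $K$. Suppose that*

*(i) $\|PY\|_F^2\le\epsilon_2N$ for every orthogonal projector $P$ of rank at most $\alpha N$;*

*(ii) $\operatorname{tr}(A^\top Y)\le\epsilon_1N$ whenever $\|A\|\le1$ and $\|A\|_\infty\le\eta_1$.*

*Then $\sum_{i,\mu}Y_{i\mu}^2\mathbf 1\{|Y_{i\mu}|\le\eta\}\le\epsilon'N$.*

Take $K=\max(1,R/\epsilon)$ and $\epsilon'=\epsilon^3$. Obtain $Y$ from $W$ by keeping the regular sites and the units with $|w_\mu|^2\le R/\epsilon$ and $\gamma_\mu\ge\epsilon$, and setting the rest to zero.

Proposition 7, with accuracy $\epsilon\epsilon_2$, supplies $\alpha$ and (i). If $R/\epsilon<1$, we use it with the weights restricted further to the regular sites, which its proof allows. Proposition 6, with accuracy $\epsilon\epsilon_1$ and applied to $A$ restricted to the regular rows, supplies $\eta_1$ and (ii). Let $\delta$ be the smaller of the two thresholds.

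By Lemma 8, the entries of $Y$ of modulus at most $\eta$ have total square at most $\epsilon^3N$. A unit with $|w_\mu|^2\le R/\epsilon$ that is neither idle nor localized contributes more than $\epsilon^2$ to this total. There are thus at most $\epsilon N$ such units. By (3), at most $\epsilon N$ further units have $|w_\mu|^2>R/\epsilon$. ∎

### G. Tiling of the bonds: proof of Theorem 2

Let $\nabla_if$ be half the difference between the values of $f$ at $v_i=1$ and $v_i=-1$. The effective coupling induced by unit $\mu$ is $\mathcal J_{ij}^\mu=\mathbb E_p[\nabla_i\nabla_j\phi(I_\mu)]$.

The quantity inside the expectation is $w_{i\mu}w_{j\mu}$ times an average of $\psi$ over points within $4|w_\mu|$ of $I_\mu$. For binary units, $\psi\le1$ and $|(\log\psi)'|\le2$. Therefore

$$\mathcal J^\mu_{ij}=w_{i\mu}w_{j\mu}\tilde\gamma,\qquad e^{-8|w_\mu|}\gamma_\mu\le\tilde\gamma\le\min\big(1,e^{8|w_\mu|}\gamma_\mu\big). \tag{19}$$

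Let $\mathcal M$ be a block family of pairs, and put $J_{ij}=0$ for non-edges. When block $ij$ has label $1$, we have $H_{ij}=\sum_{\mu\ \rm light}H^\mu_{ij}-J_{ij}$. The label of a block is independent of the spins outside it, so $H_{ij}^\mu$ has conditional mean $\mathcal J^\mu_{ij}$. The sum of $|H_{ij}|$ over disjoint pairs is at most $\|H\|_*$. Lemma 5 and Jensen's inequality thus give

$$\sum_{ij\in\mathcal M}\Big|J_{ij}-\sum_{\mu\ \rm light}\mathcal J_{ij}^\mu\Big|\le\zeta N/\pi. \tag{20}$$

*Part (a).* Greedy coloring splits $\mathcal E$ into at most $2\Delta^2$ block families. Fix $\zeta$, and hence $L_0$, and apply Theorem 1.

In one family, at most $\epsilon N$ edges touch an irregular site. On the other edges, (19) bounds the total of $|\mathcal J^\mu_{ij}|$ from the following groups of light units.

- Idle units contribute at most $(e^{8L_0}+1)\epsilon RN$.
- The exceptions in Theorem 1 contribute at most $2\epsilon L_0^2N$.
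- Localized units, on edges not contained in their fields, contribute at most $\sqrt\epsilon RN$, by Cauchy–Schwarz.

For $\epsilon\le\epsilon_*$ these sum to at most $\zeta N$.

Let $s_{ij}$ be the sum of $|w_{i\mu}w_{j\mu}|$ over the light localized units whose fields contain $i,j$ and which have $J_{ij}w_{i\mu}w_{j\mu}>0$. Terms of the opposite sign do not help to produce $J_{ij}$, so (20) yields

$$\sum_{ij\in\mathcal E}(J_0-s_{ij})_+\le2\Delta^2\big[(1+1/\pi)\zeta+J_0\epsilon\big]N.$$

Choose $\zeta$, and then $\epsilon_*$, so that the right side is at most $J_0\epsilon_0N/2$. Then $s_{ij}\ge J_0/2$ on all but $\epsilon_0N$ edges. One light unit contributes at most $\Delta L_0^2/2$ to $\sum_{ij}s_{ij}$. This proves (a), with $c=J_0/(\Delta L_0^2)$.

*Part (b).* Put $n=R/(\epsilon\eta^2)$. The field of a localized unit has at most $n$ sites, and each site lies in at most $n$ fields. The non-adjacent pairs that share such a field therefore form a graph of degree at most $n^2$. They split into at most $2(\Delta+n^2)^2$ block families.

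Apply (20) to these families with a new parameter $\zeta'\le\sqrt{\epsilon/R}$, decreasing $\delta$ as needed. All localized units are then light. On these pairs $J_{ij}=0$, and every $\mathcal J_{ij}^\mu$ is nonnegative by the sign condition.

By (19), each localized unit with a non-adjacent pair in its field contributes at least $\eta^2\epsilon\,e^{-8\sqrt{R/\epsilon}}$. For $\zeta'$ small enough, there are at most $\epsilon N$ such units. ∎

## V. Conclusion

For large accurate machines, the question raised in [1] has a positive answer, and the symmetry of the data is not needed for it. Under the size and weight bounds (3), localization follows from short-range interactions and nonlinear hidden units. Both the nonlinearity and the linear size are needed, as the plane-wave examples show.

Theorem 1 holds at every point of a training trajectory where its hypotheses are met. Fields may drift, as observed in [1], but only few of them can spread out while the fit stays accurate and (3) holds. The theorem allows a field to consist of several distant patches, as do the fields of hippocampal cells in large environments [17]. Our examples show that accuracy alone cannot exclude this.

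Three limitations remain. The constants $\eta$ and $\delta$ given by the proof are extremely small. We have not shown that gradient ascent reaches an accurate machine. Nor have we shown that weight decay selects contiguous fields when the weights have both signs.

## Appendix A: From extended patterns to sparse weights

We prove Lemma 8. The first step is the sparse-plus-low-rank duality of [18].

The supremum in (ii) equals the minimum of $\eta_1\|X\|_1+\|Y-X\|_*$ over all $X$. So there is $X$ with

$$\|X\|_1\le\epsilon_1N/\eta_1,\qquad\|Y-X\|_*\le\epsilon_1N.$$

Put $T=\sqrt{R/\alpha}$. Let $P$ project on the left singular vectors of $Y$ with singular value above $T$. Its rank is at most $\alpha N$. By (i), the matrix $Z=Y-PY$ satisfies

$$\|Z\|\le T,\qquad\|Y-Z\|_F\le\sqrt{\epsilon_2N},\qquad\|Y-Z\|_*\le\sqrt{\alpha\epsilon_2}\,N.$$

At most $2\epsilon_1N$ rows and columns of $X$ have $\ell^1$ norm above $1/\eta_1$. Set them to zero in $X,Y,Z$, and denote the results by primes. This increases none of the norms above, and $\|Y-Y'\|_F^2\le2K\epsilon_1N$. Schur's test gives $\|X'\|\le1/\eta_1$.

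Let $\hat X$ be $X'$ with its singular values capped at $T$. This is the Frobenius projection of $X'$ on the convex set $\{\|\cdot\|\le T\}$, which contains $Z'$. Hence

$$\|\hat X-Z'\|_F^2\le\operatorname{tr}\big[(\hat X-Z')^\top(X'-Z')\big]\le2T\|X'-Z'\|_*\le\big(2T\epsilon_1+2\sqrt{R\epsilon_2}\big)N.$$

Approximate $\min(x,T)$ on $[0,1/\eta_1]$ to within $\sqrt{\epsilon_1}$ by an odd polynomial $\sum_jt_jx^{2j+1}$. Then $\tilde X=\sum_jt_jX'(X'^\top X')^j$ satisfies $\|\tilde X-\hat X\|_F^2\le\epsilon_1N$. Its columns have $\ell^1$ norms at most some $K_1=K_1(\eta_1,T,\epsilon_1)$. Altogether $\|Y-\tilde X\|_F\le\sigma\sqrt N$, where

$$\sigma=\sqrt{2K\epsilon_1}+\sqrt{\epsilon_2}+\big(2T\epsilon_1+2\sqrt{R\epsilon_2}\big)^{1/2}+\sqrt{\epsilon_1}.$$

Let $U$ consist of the entries of $Y$ of modulus at most $\eta$. Then

$$\|U\|_F^2=\operatorname{tr}(U^\top Y)\le\eta K_1M+\sigma\sqrt N\,\|U\|_F,$$

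so $\|U\|_F^2\le(2\eta K_1R+\sigma^2)N$. Choose $\epsilon_2$, then $\epsilon_1$ given $\alpha$, so that $\sigma^2\le\epsilon'/2$. Given $\eta_1$, choose $\eta$ so that $2\eta K_1R\le\epsilon'/2$. ∎

## Appendix B: Learning from samples

We prove Corollary 3. Write $\Theta$ for the parameters, and put $\|\Theta\|^2=|b|^2+\|W\|_F^2$.

Place one unbiased hidden unit on each edge, with weights $a$ and $a\operatorname{sign}J_{ij}$, where $\cosh2a=e^{2|J_{ij}|}$. It adds $|J_{ij}|+J_{ij}v_iv_j$ to the exponent in (1), up to a constant. With $b=b^*$ and zero weights on the unused units, this gives an exact machine $\Theta^*$. It has $\|\Theta^*\|^2\le R_0N$, where $R_0=R_0(\Delta,J_1)$.

Let $\mathbb E_S$ be the empirical average, and define

$$\Xi=\sup_{|u|\le1,\ c\in\mathbb R}\big|(\mathbb E_S-\mathbb E_p)\,|c+u\cdot v|\,\big|.$$

For $|c|\ge\sqrt N$ the function $|c+u\cdot v|$ is affine on the cube. So we may restrict to $|c|\le\sqrt N$, and $\Xi$ also bounds the deviations of the linear functions $u\cdot v$. Symmetrization and the contraction inequality [19] give

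$$\mathbb E\,\Xi\le4\,\mathbb E\sup_{|u|\le1,\,|c|\le\sqrt N}\Big|\frac1S\sum_s\varepsilon_s(c+u\cdot v^s)\Big|\le8\sqrt r,$$

where the $\varepsilon_s$ are independent uniform signs. Thus $\Xi\le\lambda$ with probability at least $1-8\sqrt r/\lambda$.

Since $\log\cosh x=\frac12\int(|x-y|-|y|)\cosh^{-2}y\,dy$, on this event every $\Theta$ satisfies

$$|(\mathbb E_S-\mathbb E_p)\log q_\Theta|\le\lambda\Big(|b|+\sum_\mu|w_\mu|\Big)\le\frac\lambda2\big(M+1+\|\Theta\|^2\big).$$

If $\mathcal L(\Theta)\ge\mathcal L(\Theta^*)-\lambda N$, apply this bound to both $\Theta$ and $\Theta^*$ to get

$$D(p\|q_\Theta)+\frac\lambda2\|\Theta\|^2\le\lambda\Big(\frac32R_0+\alpha_0+2\Big)N.$$

The corollary follows with $R=3R_0+2\alpha_0+4$. ∎

## References

[1] M. Harsh, J. Tubiana, S. Cocco, R. Monasson. 'Place-cell' emergence and learning of invariant data with restricted Boltzmann machines: breaking and dynamical restoration of continuous symmetries in the weight space. arXiv:1912.12942 (2019).

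[2] B. A. Olshausen, D. J. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature* **381**, 607 (1996).

[3] C. S. N. Brito, W. Gerstner. Nonlinear Hebbian learning as a unifying principle in receptive field formation. *PLoS Comput. Biol.* **12**, e1005070 (2016).

[4] A. M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D. B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS* (2018).

[5] A. Ingrosso, S. Goldt. Data-driven emergence of convolutional structure in neural networks. *PNAS* **119** (2022); arXiv:2202.00565.

[6] L. Lufkin, A. Saxe, E. Grant. Nonlinear dynamics of localization in neural receptive fields. *NeurIPS* (2024); arXiv:2501.17284.

[7] J. Tubiana, R. Monasson. Emergence of compositional representations in restricted Boltzmann machines. *Phys. Rev. Lett.* **118**, 138301 (2017).

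[8] G. Cossu, L. Del Debbio, T. Giani, A. Khamseh, M. Wilson. Machine learning determination of dynamical parameters: the Ising model case. arXiv:1810.11503 (2018).

[9] G. di Sarra, Y. Roudi. Activation functions, statistics and learning of higher-order interactions in restricted Boltzmann machines. arXiv:2605.19178 (2026).

[10] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC* (2019).

[11] Y. Khoo, J. Pan. Understanding gradient dynamics of restricted Boltzmann machines for variational inference. arXiv:2612.05267 (2026).

[12] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS* (2013).

[13] T. Reinhart, G. De les Coves. Going deep, reaching further: what can Boltzmann machines efficiently represent? arXiv:2610.39731 (2026).

[14] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS* (2004).

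[15] R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press (1991).

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press (2013).

[17] P. D. Rich, H.-P. Liaw, A. K. Lee. Large environments reveal the statistical structure governing hippocampal representations. *Science* **345**, 814 (2014).

[18] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* **21**, 572 (2011).

[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer (1991).
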